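# On the Cost of Negative Surprise for Nearly Identical Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual recommendation computed for one classifier may fail under a competing one. Pawelczyk, Broelemann and Kasneci (2020) called the resulting extra effort the *cost of negative surprise*, and asked whether recommendations can be both invariant and of minimal cost. We determine the worst case for Euclidean costs, standard Gaussian data in $\mathbb R^d$ and roughly balanced convex acceptance regions. If two classifiers disagree on at most an $\varepsilon$-fraction of the population, the largest possible ratio between the cost of satisfying both and the cost of satisfying the first is
$$\Theta\Big(1+\frac{d^{1/4}}{\sqrt{\log(1/\varepsilon)}}\Big).$$
Hence a disagreement of $\exp(-d^{0.49})$ can raise the average cost by a polynomial factor, whichever recommendation method is used. A convex combination of a *sparse* and a *data supported* recommendation attains the bound without knowing the competitor, at any prescribed constant failure rate of at least $6\varepsilon$. Invariance at nearly minimal cost is therefore always possible when $\log(1/\varepsilon)\gg\sqrt d$, and impossible in general when $\log(1/\varepsilon)\ll\sqrt d$.

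## 1 INTRODUCTION

A counterfactual explanation tells a rejected applicant which change of inputs would lead to acceptance. Acting on it takes time, and meanwhile the classifier may be replaced by one that performs equally well. How similar must the two classifiers be for the quoted cost to remain roughly correct?

**Two kinds of recommendation.** *Sparse* methods return the nearest accepted point. *Data support* methods return an accepted point that could have come from the data. Pawelczyk et al. (2020) compared the two under predictive multiplicity (Breiman, 2001; Marx et al., 2020). They bounded the expected cost of satisfying two classifiers, and found empirically that data supported recommendations cost more but transfer better. Their bound contains a constant that depends on the pair of classifiers, so it leaves open how large the extra cost can be.

**Multiplicity that no test set reveals.** Suppose that $f$ and $g$ make different decisions for at most an $\varepsilon$-fraction of the population. We consider two scenarios.

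- (a) Both classifiers are known. How much more does it cost to satisfy both than to satisfy $f$?
- (b) Only $f$ is known. How much must we pay for recommendations that are likely to remain valid under $g$?

For Gaussian data and convex acceptance regions, one might expect a small $\varepsilon$ to make both overheads negligible. Table 1 shows that this is false.

| Disagreement $\varepsilon$ | Order of the worst-case cost ratio |
|---|---|
| constant | $d^{1/4}$ |
| $d^{-100}$ | $d^{1/4}/\sqrt{\log d}$ |
| $\exp(-d^{s})$, $0<s<1/2$ | $d^{1/4-s/2}$ |
| at most $\exp(-\sqrt d)$ | $1$ |

*Table 1: Special cases of Corollary 1, as $d\to\infty$.*

**Our contributions.**

- **A lower bound for every method.** We construct two concave classifiers whose cost ratio is of order $d^{1/4}/\sqrt{\log(1/\varepsilon)}$. A second example has a smaller polynomial ratio, but is explicit and can be evaluated in polynomial time.
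- **A matching guarantee.** No competitor, convex or not, produces a larger order. The two bounds match without logarithmic losses, for all $d$ and all $\varepsilon\le1/8$.
- **Invariant recommendations at optimal cost.** Interpolating between the two kinds of recommendation achieves the same order in scenario (b).

**Structure.** Section 2 fixes notation and reviews earlier work. Section 3 states the cost bounds, Section 4 gives further examples, and Section 5 concludes. The proofs are in the appendices.

## 2 RELATED WORK

Let $\mu=N(0,I_d)$ and $X\sim\mu$, and let $|\cdot|$ be the Euclidean norm. A classifier is a Borel function $f:\mathbb R^d\to\mathbb R$. It accepts $H_f^+=\{f\ge0\}$ and rejects the complement $H_f^-$. Ties are accepted so that nearest points exist. Throughout,
$$0<\varepsilon\le\tfrac18,\qquad L=\log(1/\varepsilon),\qquad R=d^{1/4}/\sqrt L .$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript $\eta$ or $\beta$ indicates dependence on that parameter.

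**Robust recourse.** Upadhyay et al. (2021) bound the extra cost of recourse that withstands bounded parameter shifts. Turbal et al. (2025) treat an ellipsoidal approximation of the set of near-optimal models. Leofante et al. (2023) and Jabbari (2026) compute recourse for a given finite family of models. Hamman et al. (2023) show that any one counterfactual can be invalidated by a very similar model. Their result does not exclude another, equally cheap counterfactual for the new model. Our lower bound excludes all cheap counterfactuals for most rejected individuals at once.

### 2.1 Sparse Approaches

**Definition 1 (Cost and validity).** A *rule* is a measurable, possibly randomized map $T:\mathbb R^d\to\mathbb R^d$. For a given $f$, put
$$\operatorname{cost}(T)=\mathbb E\big[\,|T(X)-X|\ \big|\ X\in H_f^-\big],\qquad 
\operatorname{val}(T,g)=\Pr\big(T(X)\in H_f^+\cap H_g^+\ \big|\ X\in H_f^-\big).$$
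The *sparse rule* $P$ returns the nearest point of $H_f^+$. We write $\operatorname{cost}(f)=\operatorname{cost}(P)$.

The nearest-point formulation follows Wachter et al. (2018). Ustun et al. (2019) bound its expected cost for a single linear classifier.

### 2.2 Data Support Approaches

Pawelczyk et al. (2020) call a recommendation data supported if the data density is positive there. We return to this notion in Section 3.3. Our guarantees use a stronger one.

**Definition 2 (Transport rule).** The *transport rule* $Q$ is the optimal transport map, for quadratic cost, from $\mu$ to $\mu(\,\cdot\mid H_f^+)$.

Thus $Q(X)$ is distributed exactly like an accepted individual. Ehyaei et al. (2025) also use optimal transport for recourse, trading cost against divergence from the accepted population in order to limit congestion.

**Closest techniques.** Ball (1993) proved that convex sets have Gaussian surface area $O(d^{1/4})$. Nazarov (2003) matched this with a random polytope, and De et al. (2024) showed that such polytopes approximate the Euclidean ball. For constant $\varepsilon$, these results suggest the order $d^{1/4}$. Our example modifies Nazarov's polytope by giving its constraints a shared budget for violations. Our upper bound draws on the transport computation of Cordero-Erausquin (2002), and on an identity involving $|X|^2-d$ that is familiar from surface area estimates (Nadimpalli and Pascale, 2025). We know of no earlier result that gives the dependence on $\varepsilon$, or the threshold $\log(1/\varepsilon)\asymp\sqrt d$.

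## 3 COST GUARANTEES

### 3.1 The Worst-Case Cost of Negative Surprise

**Assumption 1.** The set $H_f^+$ is closed and convex, and $\frac14\le\mu(H_f^+)\le\frac34$.

We call $g$ an *$\varepsilon$-competitor* of $f$ if $\mu(H_f^+\triangle H_g^+)\le\varepsilon$. The error rates of $f$ and $g$ then differ by at most $\varepsilon$, whatever the labels are.

**Definition 3 (Surprise factor).** Put
$$\operatorname{cost}(f,g)=\mathbb E\big[\operatorname{dist}(X,H_f^+\cap H_g^+)\ \big|\ X\in H_f^-\cup H_g^-\big],\qquad 
\mathrm{NS}(f,g)=\frac{\operatorname{cost}(f,g)}{\operatorname{cost}(f)} .$$
Let $\mathrm{NS}^*(d,\varepsilon)$ be the supremum of $\mathrm{NS}(f,g)$ over all $f$ satisfying Assumption 1 and all their $\varepsilon$-competitors.

The factor $\mathrm{NS}$ is the reciprocal of the quantity $\overline s(f,g)_S$ in Definition 4 of Pawelczyk et al. (2020).

**Proposition 1 (Lower bound).** *Let $0<\eta\le1/10$, $d\ge d_\eta$ and $L\le\sqrt d$. There is a ReLU network*
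$$f(x)=b-\sum_{j=1}^M(\langle w_j,x\rangle-a)_+$$
*satisfying Assumption 1, such that $g(x)=\min\{f(x),\sqrt d+\eta-|x|\}$ is an $\varepsilon$-competitor and:*

1. *$\operatorname{cost}(f)\le C_\eta/R$, whereas $\operatorname{cost}(f,g)\ge1/5$.*
2. *Every rule $T$ satisfies $\operatorname{val}(T,g)\le12\eta+\operatorname{cost}(T)/\eta$.*

The proof is in Appendix A. The competitor only adds a bound on the norm, which almost every accepted individual already meets. A typical rejected individual activates $O_\eta(L)$ hidden units, each by about $d^{-1/4}$. These units are nearly orthogonal, so a move of length about $\sqrt L\,d^{-1/4}$ switches them all off. The move barely changes the norm, and $g$ still rejects.

**Proposition 2 (Upper bound).** *Under Assumption 1, every $\varepsilon$-competitor $g$ satisfies*
$$\mathrm{NS}(f,g)\le\frac{\mathbb E\operatorname{dist}(X,H_f^+\cap H_g^+)}{\mathbb E\operatorname{dist}(X,H_f^+)}\le1+CR .$$

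The proof is in Appendix B. Unlike Proposition 2 of Pawelczyk et al. (2020), this bound needs no error-bound condition on the pair $(f,g)$.

**Corollary 1 (Sharp order).** *For all $d\ge1$ and $0<\varepsilon\le1/8$,*
$$c\,(1+R)\le\mathrm{NS}^*(d,\varepsilon)\le1+CR .$$

For the lower bound, note that $g=f$ gives $\mathrm{NS}^*\ge1$, and apply Proposition 1 with $\eta=1/10$. Outside the range of that proposition, $R$ is bounded by an absolute constant.

We point out two implications.

- **Agreement on test data does not certify costs.** With high probability, a hold-out set of size $o(1/\varepsilon)$ contains no point on which the decisions of $f$ and $g$ differ. Polynomially many samples therefore cannot exclude a cost ratio of order $d^{1/4}/\sqrt{\log d}$.
- **A better search method cannot help.** Part 2 of Proposition 1 applies even to rules that know $g$.

### 3.2 Invariant Recommendations with Minimal Costs

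We turn to scenario (b). For $0<\delta\le1$, define the *blended rule*
$$T_\delta=(1-\delta)P+\delta Q .$$
Its output is accepted by $f$, because $H_f^+$ is convex.

**Proposition 3 (Cost of invariance).** *Let $0<\beta<1$. Under Assumption 1 there is a $\delta$, depending only on $f$, $\varepsilon$ and $\beta$, such that*
$$\operatorname{cost}(T_\delta)\le(1+C_\beta R)\operatorname{cost}(f)\qquad\text{and}\qquad \operatorname{val}(T_\delta,g)\ge1-\max\{\beta,6\varepsilon\}$$
*for every $\varepsilon$-competitor $g$.*

The proof is in Appendix C. The order is optimal. Indeed, take $\eta=(1-\beta)/24$ in Proposition 1. Then any rule with validity at least $1-\beta$ costs at least $\eta(1-\beta)/2\ge c_\beta R\operatorname{cost}(f)$.

This answers the question of Pawelczyk et al. (2020) in our setting. If $L/\sqrt d\to\infty$, let $\beta\to0$ slowly. The blended rule then has cost $(1+o(1))\operatorname{cost}(f)$ and validity $1-o(1)$ under each competitor. If $L/\sqrt d\to0$, even validity $1/2$ can require an unbounded multiple of $\operatorname{cost}(f)$.

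### 3.3 Sparse versus Data Support Costs

Proposition 1 of Pawelczyk et al. (2020) bounds the data supported cost by twice the sparse cost. Its proof assumes that a counterfactual remains accepted after projection onto the data manifold. We can identify what replaces the factor 2 when this is not assumed.

**Corollary 2 (Cost of data support).** *Let $f$ satisfy Assumption 1. Let $p_{data}$ be the Gaussian density, set to zero on a Borel set $Z\subseteq H_f^+$ with $\mu(Z)\le\varepsilon$ and renormalized. The supremum, over $f$ and $Z$, of the ratio between the mean data supported cost and the mean sparse cost of rejected individuals is $\Theta(1+R)$.*

To see this, note that the law of the rejected individuals is unchanged, and that their data supported cost is $\operatorname{dist}(x,H_f^+\setminus Z)$. The ratio is at least 1, and Proposition 2 with $H_g^+=H_f^+\setminus Z$ bounds it above. For the lower bound, take $Z=H_f^+\setminus H_g^+$ from Proposition 1 with $\eta=1/24$. The data supported rule has validity 1, so it costs at least $1/48$. In this example, $f$ and $g$ make the same decision on every data point.

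## 4 EXAMPLES

**An explicit pair of classifiers.** The network in Proposition 1 has $\exp(\Theta_\eta(\sqrt d))$ random hidden units. A polynomial surprise also occurs for a score that takes one eigenvalue computation.

Let $d=n^2+1$ and write $x=(s,Y)$, where $s\in\mathbb R$ and $Y$ is an $n\times n$ Hermitian matrix with the Frobenius norm. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $Y$, and put $\zeta_i=n^{1/6}(\lambda_i-2\sqrt n)$.

**Proposition 4 (Explicit lower bound).** *There are absolute constants $C_0,n_0$ with the following property. Let $n\ge n_0$, $L\le d^{1/7}$ and $t=C_0L^{1/3}$. Then $f(s,Y)=ts-\zeta_1$ satisfies Assumption 1, $g=\min\{f,s+1\}$ is an $\varepsilon$-competitor, and*
$$\mathrm{NS}(f,g)\ge c\,d^{1/12}L^{-7/12}.$$

The proof is in Appendix D. Here the update is a single cutoff on a single input.

**Why some assumption is needed.** Without convexity, the ratio is unbounded already for $d=1$ and zero disagreement: let $f$ accept $[0,\infty)\cup\tau\mathbb Z$, let $g$ accept $[0,\infty)$, and send $\tau\to0$. For degenerate data, it is unbounded even for linear classifiers: put the data on the first axis, take $f=x_1+Kx_2$ and $g=x_1$, and send $K\to\infty$. Proposition 1 uses neither effect.

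## 5 CONCLUSION

For Gaussian data and convex acceptance regions, the worst-case cost of negative surprise has order $1+d^{1/4}/\sqrt{\log(1/\varepsilon)}$. The same order governs the cost of invariance to an unknown competitor and the cost of data support. A dimension-free guarantee requires the disagreement to be exponentially small in $\sqrt d$.

These are worst-case statements with unoptimized constants. We do not claim that ordinary training produces such pairs, and we have not studied how to compute $Q$. Nor do we determine the exact rate at which $\mathrm{NS}^*$ approaches 1 when $L\gg\sqrt d$. Our two examples lead to a further question: *can classifiers that are evaluated in polynomial time attain the exponent $1/4$?*

## A Proof of Proposition 1

The known results used in the proofs are collected as Facts 1–6 in Appendix E. We write $\bar\Phi$ for the standard normal tail function. Set
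$$K=1+4\log\frac8\eta,\qquad a^2=\frac K\eta\sqrt d,\qquad M=\Big\lceil\frac L{\bar\Phi(a)}\Big\rceil,\qquad N=M\bar\Phi(a),\qquad b=\frac{4N}{\eta a}.$$
Then $L\le N\le2L$ and $a^2\ge\max\{K,L,100\}$. Fact 1 gives $\bar\Phi(a)\ge e^{-a^2/2}/(2a\sqrt{2\pi})$, and hence $\log(M+1)\le2a^2$.

Draw $w_1,\dots,w_M$ independently from $N(0,I_d/d)$. Put
$$F(x)=\sum_j(\langle w_j,x\rangle-a)_+,\qquad A=H_f^+=\{F\le b\}.$$
The set $A$ is closed and convex. Fix $x\ne0$ and let $\sigma=|x|/\sqrt d$. The variables $z_j=\langle w_j,x\rangle$ are independent $N(0,\sigma^2)$. In Steps 1–3, probabilities refer to the weights.

**Step 1: points inside the ball are accepted.** If $|x|\le\sqrt d$, then Fact 1 gives $\mathbb EF(x)\le M\int_a^\infty\bar\Phi\le N/a$. By Markov's inequality,
$$\Pr(x\notin A)\le\eta/4. \tag{1}$$

**Step 2: points outside the larger ball are rejected.** Let $|x|>\sqrt d+\eta$, so that $\sigma>1+K/a^2$. With $s=(K-1)/(2a)\le a/2$, we have
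$$\frac{a+1/a}{\sigma}\le a-\frac{a(K-1)}{a^2+K}\le a-s .$$
Fact 1, applied at $a-s$, gives $\bar\Phi(a-s)\ge e^{as/2}\bar\Phi(a)=(8/\eta)\bar\Phi(a)$. Thus $\nu=\#\{j:z_j>a+1/a\}$ is binomial with mean at least $8N/\eta=2ab$.

If $x\in A$, then $\nu\le aF(x)\le ab\le\mathbb E\nu/2$. The Chernoff bound yields
$$\Pr(x\in A)\le e^{-\mathbb E\nu/8}\le e^{-N/\eta}\le\varepsilon^{10}\le\varepsilon/4. \tag{2}$$

**Step 3: acceptance is cheap.** Let $u_j$ be the component of $w_j$ orthogonal to $x$. The $u_j$ are independent Gaussians with covariance $I/d$ on $x^\perp$, and they are independent of $z=(z_j)$. Condition on $z$ and put $v_j=(z_j-a)_+$. If $v=0$, then $x\in A$. Otherwise define
$$\theta=\frac v{|v|},\qquad \xi=\sum_j\theta_ju_j,\qquad u_j'=u_j-\theta_j\xi,\qquad \Delta=\frac{|v|}{|\xi|^2}\,\xi .$$
The Gaussian vector $\xi$ has covariance $I/d$ on $x^\perp$. It is uncorrelated with the family $(u_j')$, hence independent of it. Each $u_j'$ has covariance at most $I/d$.

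Since $\langle\theta_j\xi,\Delta\rangle=v_j$, we have for every $j$
$$\langle w_j,x-\Delta\rangle=z_j-v_j-\langle u_j',\Delta\rangle\le a+\omega,\qquad\text{where }\ \omega=\max_i\,(-\langle u_i',\Delta\rangle)_+ .$$
The point $x'=\frac a{a+\omega}(x-\Delta)$ therefore has $F(x')=0$. It follows that
$$\operatorname{dist}(x,A)\le|x-x'|\le|\Delta|+\omega|x|/a .$$

Given $z$ and $\xi$, the variable $\omega$ is the maximum of $M+1$ centered Gaussians of variance at most $|\Delta|^2/d$. Its conditional mean is at most $|\Delta|\sqrt{2\log(M+1)/d}\le2a|\Delta|/\sqrt d$. Also $\mathbb E|\xi|^{-2}=d/(d-3)\le4$ for $d\ge4$. Therefore
$$\mathbb E\operatorname{dist}(x,A)\le2(1+2\sigma)\,\mathbb E|v| .$$

Next use Fact 1, with $a\le\vartheta\le2a$, and the inequality $1-1/\sigma\le|\sigma-1|$:
$$\mathbb E|v|^2=M\int_0^\infty2y\,\bar\Phi\Big(\frac{a+y}\sigma\Big)dy\le\frac{2N\sigma^2}{\vartheta^2}e^{\vartheta a(1-1/\sigma)}\le\frac{2N\sigma^2}{a^2}e^{2a^2|\sigma-1|}.$$
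Here $a^2|\sigma-1|=(K/\eta)\big||x|-\sqrt d\big|$ and $\sigma\le1+\big||x|-\sqrt d\big|$. Integrating over $x\sim\mu$ with Fact 2 gives
$$\mathbb E_w\mathbb E_X\operatorname{dist}(X,A)\le C_\eta\sqrt N/a\le C_\eta/R. \tag{3}$$

**Step 4: fixing the weights.** Integrate (1) and (2) over $x\sim\mu$. Apply Markov's inequality, with factor 4, to the two results and to (3). With probability at least $1/4$, the weights satisfy all of
$$\mu(\{|x|\le\sqrt d\}\setminus A)\le\eta,\qquad \mu(A\cap\{|x|>\sqrt d+\eta\})\le\varepsilon,\qquad \mathbb E\operatorname{dist}(X,A)\le C_\eta/R .$$
Fix such weights. The second inequality says that $g$ is an $\varepsilon$-competitor.

As $d\to\infty$, the variable $|X|-\sqrt d$ converges in law to $N(0,1/2)$, whose density is below $0.6$. For $d\ge d_\eta$ we get $\frac12-2\eta\le\mu(A)\le\frac12+\eta+\varepsilon$. So Assumption 1 holds, and $\operatorname{cost}(f)\le4\,\mathbb E\operatorname{dist}(X,A)\le C_\eta/R$. Furthermore,
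$$\operatorname{cost}(f,g)\ge\mathbb E(|X|-\sqrt d-\eta)_+\ge\tfrac15$$
for $d\ge d_\eta$, because the expectation has a limit of at least $\frac1{2\sqrt\pi}-\frac\eta2>0.23$. This proves part 1.

For part 2, suppose that $X\notin A$ and $T(X)\in H_g^+$. Then one of the following holds:

- $|X|\le\sqrt d$ and $X\notin A$, which has probability at most $\eta$;
- $\sqrt d<|X|\le\sqrt d+2\eta$, which has probability at most $2\eta$ for $d\ge d_\eta$;
- $|T(X)-X|>\eta$.

Since $\mu(A^c)\ge1/4$, the first two events together have conditional probability at most $12\eta$. By Markov's inequality, the third has conditional probability at most $\operatorname{cost}(T)/\eta$. ∎

## B Proof of Proposition 2

Write
$$A=H_f^+,\quad B=H_g^+,\quad p=\mu(A),\quad \rho(x)=\operatorname{dist}(x,A),\quad \kappa=\mathbb E\rho(X),\quad m=R\kappa .$$
Fact 4 gives $\Pr(\rho>d^{-1/4}/32)\ge\frac14-\frac18$. Hence $\kappa\ge d^{-1/4}/256$, that is,
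$$1/\sqrt L\le256\,m. \tag{4}$$

### B.1 The two rules

The projection $P$ is 1-Lipschitz and is the gradient of the convex function $(|x|^2-\rho^2)/2$. So its Jacobian is symmetric with $0\preceq\nabla P\preceq I$ almost everywhere. Put
$$k(x)=\operatorname{tr}(I-\nabla P(x))\in[0,d].$$
For a polytope, $k(x)$ is the codimension of the face on which the sparse recommendation lands.

We have $|P(0)|\le1$, since otherwise $A$ lies in a halfspace of measure at most $\bar\Phi(1)<1/4$. The projection inequality gives $\langle P(x),x-P(x)\rangle\ge\langle P(0),x-P(x)\rangle\ge-\rho$. Consequently,
$$|P(x)|^2-|x|^2\le2\rho-\rho^2\le1. \tag{5}$$

For a positive definite matrix $D$ with eigenvalues $\lambda_i$, put $\Psi(D)=\sum_i(\lambda_i-1-\log\lambda_i)$. Each summand is nonnegative. By Fact 5, almost everywhere $0\prec\nabla Q\preceq I$ and
$$\tfrac12(|Q(x)|^2-|x|^2)-\log\det\nabla Q(x)=\log(1/p). \tag{6}$$
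Gaussian integration by parts gives $\mathbb E\langle X,Q(X)-X\rangle=\mathbb E\operatorname{tr}(\nabla Q-I)$. Taking expectations in (6) therefore yields
$$\tfrac12\mathbb E|Q(X)-X|^2+\mathbb E\Psi(\nabla Q)=\log(1/p)\le2 .$$
The map $Q-\mathrm{id}$ is 1-Lipschitz. With Fact 2, we conclude that for all $s\ge0$,
$$\mathbb E\Psi(\nabla Q)\le2,\qquad \mathbb E|Q(X)-X|\le2,\qquad \Pr(|Q(X)-X|>2+s)\le e^{-s^2/2}. \tag{7}$$

### B.2 Invalidation of the blended rule

Fix $0<\delta<1$ and put $\Lambda=2+\log(1/\delta)$.

**Lemma 1.** *If $H,D$ are symmetric matrices with $0\preceq H\preceq I$ and $0\prec D\preceq I$, then*
$$-\log\det\big((1-\delta)H+\delta D\big)\le-\delta\log\det D+\Lambda\operatorname{tr}(I-H)+\Psi(D).$$

*Proof.* Let $G=(1-\delta)I+\delta D$, so that $(1-\delta)I\preceq G\preceq I$. Put
$$J=G^{-1/2}\big((1-\delta)H+\delta D\big)G^{-1/2}=I-(1-\delta)G^{-1/2}(I-H)G^{-1/2}.$$
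Then $J\preceq I$ and $\operatorname{tr}(I-J)\le\operatorname{tr}(I-H)$. Since $G$ and $D$ commute, we also have $J\succeq\delta G^{-1}D\succeq\delta D$. So the eigenvalues $q_i$ of $J$ and $\lambda_i$ of $D$, both in increasing order, satisfy $\delta\lambda_i\le q_i\le1$.

Using $q\log(1/q)\le1-q$, we obtain
$$\begin{aligned}\log\frac1{q_i}&\le(1-q_i)\Big(1+\log\frac1{q_i}\Big)\le(1-q_i)\Lambda+(1-q_i)\Big(\log\frac1{\lambda_i}-1\Big)\\&\le(1-q_i)\Lambda+(\lambda_i-1-\log\lambda_i).\end{aligned}$$
Sum over $i$. Then add the inequality $-\log\det G\le-\delta\log\det D$, which follows from concavity of the logarithm. ∎

**Lemma 2.** *Suppose that $m\le1/e$, and put $r=\sqrt{\log(1/m)}\ge1$. Then*
$$\Pr(\Lambda k(X)>L/4)\le C\Lambda m\sqrt r .$$

*Proof.* If $L\ge d^2$, then $k\le\sqrt L$, and the claim follows from Markov's inequality and (4).

Suppose that $L<d^2$. By (4), $r^2\le\log(256d)\le6d$. Put $y=13r\sqrt d$. Fact 2 with $u=2r^2$ gives $\Pr(|X|^2-d>y)\le m^2$. By Cauchy–Schwarz,
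$$\mathbb E(|X|^2-d-y)_+\le\sqrt{2d}\,m. \tag{8}$$

Let $t=1/(R\sqrt r)$. Then $\kappa/t=m\sqrt r$ and $t^2\sqrt d=L/r$. Define
$$\chi(s)=\min\{1,(2-s/t)_+\},\qquad U(x)=\int_0^{\rho(x)}s\chi(s)\,ds .$$
We have $0\le U\le\min\{t\rho,2t^2\}$. The field $\nabla U=\chi(\rho)(x-P(x))$ is Lipschitz, and almost everywhere
$$\operatorname{div}\nabla U=\chi(\rho)k+\chi'(\rho)\rho\ge k\,\mathbf 1\{\rho\le t\}-\rho/t .$$

Gaussian integration by parts, applied to the fields $\nabla U(x)$ and $xU(x)$, gives
$$\mathbb E\operatorname{div}\nabla U=\mathbb E\langle X,\nabla U\rangle=\mathbb E\big[U\cdot(|X|^2-d)\big].$$
By (8) and the two bounds on $U$, the right side is at most $yt\kappa+2t^2\sqrt{2d}\,m$. Hence
$$\mathbb E\big[k\,\mathbf 1\{\rho\le t\}\big]\le m\sqrt r+13Lm\sqrt r+3Lm\le17Lm\sqrt r .$$
Markov's inequality gives $\Pr(\Lambda k>L/4,\ \rho\le t)\le68\Lambda m\sqrt r$ and $\Pr(\rho>t)\le m\sqrt r$. ∎

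**Lemma 3.** *Under the hypothesis of Lemma 2,*
$$\Pr(T_\delta(X)\notin B)\le C\Lambda m\sqrt r .$$

*Proof.* Write $T=T_\delta$. This map is Lipschitz and monotone, and $\nabla T$ is positive definite on a Borel set $\Omega$ of full measure. For $x\in\Omega$ and $x'\ne x$, the function $s\mapsto\langle T(x+s(x'-x)),x'-x\rangle$ is nondecreasing and has a positive derivative at $0$. So $T$ is injective on $\Omega$.

On $\Omega$ define
$$\ell(x)=\tfrac12(|T(x)|^2-|x|^2)-\log\det\nabla T(x).$$
The Gaussian density $\varphi_d$ satisfies $\varphi_d(x)=e^{\ell(x)}\varphi_d(T(x))\det\nabla T(x)$. The change of variables formula for injective Lipschitz maps gives
$$\Pr\big(T(X)\in A\setminus B,\ \ell(X)\le2+L/2\big)\le e^{2+L/2}\mu(A\setminus B)\le e^{2-L/2}. \tag{9}$$

Convexity of $|\cdot|^2$, Lemma 1, (5) and (6) show that almost everywhere
$$\ell\le\tfrac12+\delta\log(1/p)+\Lambda k+\Psi(\nabla Q)\le2+\Lambda k+\Psi(\nabla Q).$$
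Since $T(X)\in A$, it follows from (9) and (7) that
$$\Pr(T(X)\notin B)\le e^{2-L/2}+\Pr(\Lambda k>L/4)+8/L .$$
The first and last terms are at most $C/\sqrt L\le Cm$, by (4). Lemma 2 bounds the middle term. ∎

### B.3 Main argument

Let $h(x)=\operatorname{dist}(x,A\cap B)-\rho(x)$. This function is nonnegative and 2-Lipschitz. Since $1-\mu(A\cap B)\ge1-p$,
$$\mathrm{NS}(f,g)\le\frac{\mathbb E\operatorname{dist}(X,A\cap B)}{\kappa}=1+\frac{\mathbb Eh}\kappa .$$
It remains to show that $\mathbb Eh\le Cm$.

Let $m_0\le1/16$ be a small absolute constant, fixed below. As $\mu(A\cap B)\ge1/8$, Fact 3 gives $\mathbb Eh\le2$. This suffices if $m>m_0$.

Now let $m\le m_0$ and $r=\sqrt{\log(1/m)}$. If $T_\delta(x)\in B$, then $h(x)\le|T_\delta(x)-x|-\rho(x)\le\delta|Q(x)-x|$. By (7), $\Pr(|Q(X)-X|>4r)\le e^{-2r^2}\le m$. For $0<s\le1/r$, Lemma 3 with $\delta=s/(4r)$ therefore gives, for an absolute constant $C_1$,
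$$\Pr(h>s)\le q(s):=C_1m\sqrt r\,\big(2+\log(4r/s)\big).$$
Integrating over $s$,
$$\mathbb E\min\{h,1/r\}\le C_1m\,\frac{3+\log(4r^2)}{\sqrt r}\le Cm .$$

Put $q_0=q(1/r)$. Choose $m_0$ so that $q_0\le\sqrt m$ whenever $m\le m_0$. Then $q_0\le1/4$ and $\log(1/q_0)\ge r^2/2$. The set $W=\{h\le1/r\}$ has measure at least $1-q_0$, and $(h-1/r)_+\le2\operatorname{dist}(\cdot,W)$. By Fact 3,
$$\mathbb E(h-1/r)_+\le\frac{Cq_0}r\le Cm\,\frac{2+\log(4r^2)}{\sqrt r}\le Cm .$$
Adding the last two displays completes the proof. ∎

## C Proof of Proposition 3

We keep the notation of Appendix B. By (7),
$$\operatorname{cost}(T_\delta)\le\frac{\kappa+2\delta}{1-p}=\Big(1+\frac{2\delta R}m\Big)\operatorname{cost}(f).$$

Suppose first that $m\le m_\beta$, where $m_\beta\le1/e$ is a small constant, and take $\delta=m$. The cost factor is at most $1+2R$. By Lemma 3 and $1-p\ge1/4$,
$$1-\operatorname{val}(T_\delta,g)\le Cm\sqrt r\,(2+r^2).$$
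The right side tends to zero with $m$, so it is at most $\beta$ if $m_\beta$ is small enough.

If $m>m_\beta$, take $\delta=1$. The cost factor is at most $1+2R/m_\beta$. Since $Q(X)$ has law $\mu(\cdot\mid A)$,
$$1-\operatorname{val}(Q,g)\le\frac{\varepsilon}{p(1-p)}\le6\varepsilon .$$
In neither case does $\delta$ depend on $g$. ∎

## D Proof of Proposition 4

Under $\mu$, the variable $s$ is standard normal and $Y$ is an independent GUE matrix. The function $f$ is continuous and concave. Its acceptance probability $\mathbb E\bar\Phi(\zeta_1/t)$ lies within $\mathbb E|\zeta_1|/t$ of $1/2$. By Fact 6, Assumption 1 holds once $C_0$ is large.

If $f$ and $g$ disagree, then $s<-1$ and $\zeta_1\le ts<-t$. For $n\ge n_0$ we have $t\le2n^{2/3}$. So Fact 6 bounds the probability of disagreement by $Ce^{-C_0^3L/C}$, which is at most $\varepsilon$ for large $C_0$.

To satisfy $f$, keep $s$ and the eigenvectors fixed, and replace each $\zeta_i$ by $\min\{\zeta_i,ts\}$. With $\nu=\#\{i:\zeta_i>-t|s|\}$, this move has length
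$$n^{-1/6}\Big(\sum_i(\zeta_i-ts)_+^2\Big)^{1/2}\le n^{-1/6}\big(|\zeta_1|+t|s|\big)\sqrt\nu .$$
Fact 6 gives $\mathbb E\nu\le Ct^{3/2}$ and $\mathbb E(|\zeta_1|+t|s|)^2\le Ct^2$. By Cauchy–Schwarz,
$$\operatorname{cost}(f)\le Cn^{-1/6}t^{7/4}\le Cd^{-1/12}L^{7/12}.$$
On the other hand, $\operatorname{cost}(f,g)\ge\mathbb E(-1-s)_+$, which is a positive absolute constant. ∎

## E Other Prerequisites

**Fact 1 (Normal tails).** For $a>0$, let $\vartheta=e^{-a^2/2}/(\sqrt{2\pi}\,\bar\Phi(a))$. Then $a\le\vartheta\le a+1/a$. By log-concavity of $\bar\Phi$, we have $\bar\Phi(u)\le\bar\Phi(a)e^{-\vartheta(u-a)}$ for all real $u$.

**Fact 2 (Concentration).** If $\phi$ is 1-Lipschitz, then $\Pr(\phi(X)>\mathbb E\phi(X)+s)\le e^{-s^2/2}$ for $s\ge0$. Since $\big|\mathbb E|X|-\sqrt d\big|\le1$, each exponential moment of $\big||X|-\sqrt d\big|$ is bounded uniformly in $d$. Moreover, $\Pr(|X|^2-d\ge2\sqrt{du}+2u)\le e^{-u}$ for $u>0$ (Laurent and Massart, 2000).

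**Fact 3 (Isoperimetry; Borell, 1975).** If $\mu(W)\ge1-q$ and $q=\bar\Phi(z)$, then $\Pr(\operatorname{dist}(X,W)>s)\le\bar\Phi(z+s)$ for $s\ge0$. Hence $\mathbb E\operatorname{dist}(X,W)\le\int_z^\infty\bar\Phi$. This integral is at most $2$ if $q\le7/8$. It is at most $q/z\le Cq/\sqrt{\log(1/q)}$ if $q\le1/4$.

**Fact 4 (Ball, 1993).** Convex subsets of $\mathbb R^d$ have Gaussian surface area at most $4d^{1/4}$. Hence $\Pr(0<\operatorname{dist}(X,A)\le s)\le4d^{1/4}s$ for convex $A$ and $s>0$.

**Fact 5 (Brenier, 1991; Caffarelli, 2000; McCann, 1997).** Let $A$ be closed and convex with $p=\mu(A)>0$. The optimal map $Q$ from $\mu$ to $\mu(\cdot\mid A)$ is the gradient of a convex function, is 1-Lipschitz, and takes values in $A$. Almost everywhere, $\varphi_d(x)=p^{-1}\varphi_d(Q(x))\det\nabla Q(x)$.

**Fact 6 (The GUE edge).** Let $Y$ be an $n\times n$ Hermitian matrix with density proportional to $e^{-\operatorname{tr}Y^2/2}$, and define $\zeta_i$ as in Section 4.

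- For $0<u\le2n^{2/3}$, we have $\Pr(\zeta_1\le-u)\le Ce^{-u^3/C}$ and $\Pr(\zeta_1\ge u)\le Ce^{-u^{3/2}/C}$ (Ledoux and Rider, 2010). Together with Gaussian concentration of $\lambda_1$ for larger $u$, this gives $\mathbb E\zeta_1^2\le C$.
- The expected spectral distribution of $Y/\sqrt n$ is within $C/n$ of the semicircle law in Kolmogorov distance (Götze and Tikhomirov, 2005). Hence $\mathbb E\,\#\{i:\zeta_i>-u\}\le C(1+u^{3/2})$ for all $u\ge0$.
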